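\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Limits of Data-Driven Model Averaging\\ in High-Dimensional Linear and Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model averaging estimator combines candidates fitted on subsets of the samples and features. We determine its smallest possible risk when each candidate is an arbitrary function of its own data and the weights are arbitrary functions of all the data. The setting is linear or smooth binary regression with isotropic Gaussian design, $p$ bounded centered i.i.d.\ coefficients, and a sample size proportional to $p$. The subsets are fixed in advance and contain at most given fractions of the samples and features, and the weighted norms of the candidates have a bounded sum after normalization. Except at phase transition points, the optimal risk over libraries of $e^{o(p)}$ candidates is the value at which the full-data state evolution stops when it starts from the Bayes accuracy of one candidate. A bounded number of posterior means with deterministic signed weights approaches this value. In contrast, $e^{\kappa p}$ candidates approach the Bayes risk for every $\kappa>0$. In particular, when the subsets are small, no rule for weighting a subexponential library improves on approximate message passing, whatever computation it uses.
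\end{abstract}

\section{Introduction}

Model averaging replaces the choice of one model by a weighted sum of several fits. For a dimension $p$ comparable to the sample size $n$, Ando and Komaki \cite{AK} computed the limiting risk of such a sum for min-norm least-squares fits on overlapping subsets of the samples and features, and minimized it over the weights. A larger question is how accurate \emph{any} procedure of this form can be, if the fitting method, the library of candidates and the rule for the weights may all be chosen freely. We answer it for the model
\begin{align}
y_\mu\sim\varphi_0(\,\cdot\mid x_\mu^\top\beta),\qquad \mu=1,\dots,n,
\end{align}
where $x_\mu\in\R^p$ is a row of the design $X$ and the response is either linear or binary.

The $i$-th candidate has a set $T_i$ of samples and a set $S_i$ of features. We call $(X_{T_i,S_i},y_{T_i})$ its \emph{patch}. The candidate estimator $\hat\beta_i\in\R^p$ is any measurable function of its patch. The model averaging estimator and its loss are
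\begin{align}
\hat\beta_w=\sum_{i=1}^m w_i\hat\beta_i,\qquad L(\hat\beta_w)=\frac1p\|\hat\beta_w-\beta\|^2 .
\end{align}
For our design, $L$ is the out-of-sample squared error of the linear predictor. The weights may depend on all the data. This covers Mallows and jackknife weights, cross-validation, information criteria and model selection. It also covers tuning parameters or subsets that are picked from a fixed menu using all the data, since each item of the menu can be listed as a candidate.

\subsection{Contribution}
Under Assumptions \ref{as:model} and \ref{as:patch} below, we obtain the following results.

{\bf A limit for every choice of weights.} We define a number $R_*$ by two scalar problems. No estimator with $\log m=o(p)$ and $\sum_i|w_i|\|\hat\beta_i\|=O_P(\sqrt p)$ has asymptotic loss below $R_*$. Neither the candidates nor the weights are restricted computationally.

{\bf Optimal candidates and weights.} We compute the risk of averages of posterior means fitted on overlapping patches. With a bounded number of them and deterministic signed weights, the risk comes arbitrarily close to $R_*$. Thus data-driven weights over a subexponential library cannot improve the optimum.

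{\bf A sharp condition on the library size.} With $e^{\kappa p}$ candidates, for any $\kappa>0$, data-driven convex weights approach the full-data Bayes risk. We give an example in which $R_*>0.44$ although the Bayes risk is arbitrarily small.

\subsection{Framework of high-dimensional asymptotics}

\begin{assumption}[Model]\label{as:model}
We have $n,p\to\infty$ and $n/p\to\delta\in(0,\infty)$. The entries of $X$ are i.i.d.\ $N(0,1/p)$. Independently, the $\beta_j$ are i.i.d.\ from a fixed law $\pi$ with bounded support, mean $0$ and variance $\rho>0$. The responses are independent given $(X,\beta)$, and one of the following holds.
\begin{itemize}
\item[(L)] $\varphi_0(\cdot\mid z)$ is the $N(z,\sigma^2)$ density, with $\sigma>0$.
\item[(B)] $y\in\{-1,1\}$, the first three $z$-derivatives of $\log\varphi_0(y\mid z)$ are bounded and continuous, and $\E[yz]\ne0$ for $z\sim N(0,\rho)$, $y\sim\varphi_0(\cdot\mid z)$.
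\end{itemize}
\end{assumption}

Case (B) includes logistic regression. Let $\beta_0\sim\pi$ and $Z,W\sim N(0,1)$ be independent. For $s\ge0$ and $0\le v\le\rho$, define
\begin{gather*}
f_s(h)=\frac{\E[\beta_0e^{\beta_0h-s\beta_0^2/2}]}{\E[e^{\beta_0h-s\beta_0^2/2}]},\qquad
q(s)=\E f_s(s\beta_0+\sqrt sZ)^2,\qquad e(s)=\rho-q(s),\\
\varphi_v(y\mid\omega)=\E\varphi_0(y\mid\omega+\sqrt vW),\qquad g_v(y,\omega)=\partial_\omega\log\varphi_v(y\mid\omega),\qquad J(v)=\E g_v(y,\omega)^2,
\end{gather*}
where $\omega\sim N(0,\rho-v)$ and $y\sim\varphi_v(\cdot\mid\omega)$ in the definition of $J$. Thus $e(s)$ is the Bayes risk of a scalar Gaussian channel, and $J$ is a Fisher information. In case (L), $J(v)=1/(\sigma^2+v)$.

The \emph{state evolution} of the full data and the potential of a patch with $ap$ features and $dp$ samples are
\begin{align}
\Psi(s)=\delta J(e(s)),\qquad \Phi_{a,d}(s)=\int_0^s q'(t)\bigl[d\,J(\rho-aq(t))-t\bigr]\,dt .
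\end{align}
Every maximizer of $\Phi_{a,d}$ is positive and solves $s=dJ(\rho-aq(s))$. We call $(a,d)$ \emph{regular} if the maximizer is unique. For each $a\in(0,1]$, this excludes at most countably many $d>0$ (Lemma \ref{lem:scalar}). At a regular pair, the Bayes risk of the patch tends to $\rho-aq(s)$ (Lemma \ref{lem:bayes}).

\begin{assumption}[Size of the candidates]\label{as:patch}
The subsets are deterministic, with $|S_i|\le\alpha p$ and $|T_i|\le\eta n$. Here $\alpha,\eta\in(0,1]$ are not both equal to $1$, and $(\alpha,\eta\delta)$ is regular.
\end{assumption}

Let $s_0$ maximize $\Phi_{\alpha,\eta\delta}$. Since $J$ is strictly decreasing, $\Psi$ is strictly increasing and $\Psi(s_0)>s_0$. As $\Psi$ is also bounded and continuous, we can define
\begin{align}\label{eq:star}
s_*=\min\{s>s_0:\Psi(s)=s\},\qquad R_*=e(s_*).
\end{align}

\subsection{Related works}

{\bf Choice of weights.} The criteria of \cite{Hansen,HR,AL} asymptotically match the best weights for a given library. Recent work treats minimax rates of aggregation \cite{Peng}, adaptive construction of least-squares candidates \cite{CY}, and the out-of-sample risk of large models \cite{CJZ}. We optimize over the fitting method and the library as well.

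{\bf Ensembles in proportional dimensions.} Exact risks are known for least-squares and ridge candidates \cite{LJB,DS,PDK,AK}, and for convex M-estimators \cite{Clarte,Koriyama}. The cross terms in Theorem \ref{th:risk} are analogues of those in \cite{AK,Koriyama}, but posterior means under a general prior do not solve a convex regression problem. Those papers analyze specified learners, whereas Theorem \ref{th:lower} applies to all learners.

{\bf Message passing and its optimality.} The Bayes risk of our model was determined in \cite{BKMMZ}. Approximate message passing (AMP) \cite{BM,Rangan} reaches the smallest fixed point of $\Psi$, which may correspond to a larger risk. AMP is optimal among first-order methods \cite{CMW}. It is optimal among constant-degree polynomials for rank-one matrix estimation \cite{MW}, and \cite{Li,FJSW} obtain optimality results for growing degree. Our estimators form a different class: a candidate can be any function of a positive fraction of the data, and the weights can be any function of all of it.

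{\bf Tools.} Lower bounds through a dual certificate appear in \cite{SW,FJSW}. The recursion on systems with deleted nodes, and its comparison with AMP, follow the approach of \cite{CT} for spin glasses. Lemma \ref{lem:null} uses the projection argument of \cite{DF}, and Lemma \ref{lem:bayes} uses an information argument related to that of \cite{Mon}. The signed weights are a form of Richardson extrapolation.

\subsection{Outline}
Section 2 states the results, Section 3 works out an example, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{Main results}

\subsection{Out-of-sample risk under arbitrary data-driven weights}

\begin{theorem}\label{th:lower}
Suppose that Assumptions \ref{as:model} and \ref{as:patch} hold and that $\log m=o(p)$. Let the candidates be arbitrary measurable functions of their patches. Let the weights be arbitrary measurable functions of $(X,y)$ such that
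\begin{align}\label{eq:norm}
\sum_{i=1}^m|w_i|\,\|\hat\beta_i\|=O_P(\sqrt p).
\end{align}
Then $\P\bigl(L(\hat\beta_w)\ge R_*-\varepsilon\bigr)\to1$ for every $\varepsilon>0$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:lower}.
\end{proof}

The proof also allows weights that depend on $\beta$. Condition \eqref{eq:norm} holds for weights in the simplex whenever $\max_i\|\hat\beta_i\|=O_P(\sqrt p)$. It cannot be dropped, because the $p$ coordinate vectors span every estimator.

\subsection{Out-of-sample risk of averaged posterior means and optimal weights}

A \emph{type} is a pair $\theta=(a,s)$ with $0<a\le1$ and $s>0$. Associate with it
\[
Q=aq(s),\qquad v=\rho-Q,\qquad \varsigma^2=Q-Q^2/\rho,\qquad d(\theta)=s/J(v).
\]
Let $\Theta=\{\theta: a<1,\ d(\theta)<\delta\}$. A type in $\Theta$ is \emph{realizable} if $s$ is the unique maximizer of $\Phi_{a,d(\theta)}$. With $z\sim N(0,\rho)$ and $y\sim\varphi_0(\cdot\mid z)$, put
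\[
\mathsf A_\theta(Z)=\frac{af_s(s\beta_0+\sqrt sZ)-Q\beta_0/\rho}{\varsigma},\qquad
\mathsf B_\theta(W)=\sqrt{\frac s\delta}\,\frac{g_v(y,Qz/\rho+\varsigma W)}{J(v)} .
\]
Let $(Z,Z')$ and $(W,W')$ be standard normal pairs with correlation $c$, independent of $(\beta_0,y,z)$, and define
\[
M_{\theta\theta'}(c)=\E\,\mathsf A_\theta(Z)\mathsf A_{\theta'}(Z'),\qquad
\Lambda_{\theta\theta'}(c)=\E\,\mathsf B_\theta(W)\mathsf B_{\theta'}(W'),\qquad
\Gamma_{\theta\theta'}=\Lambda_{\theta\theta'}\circ M_{\theta\theta'}.
\]
For $\theta,\theta'\in\Theta$, the equation $c=\Gamma_{\theta\theta'}(c)$ has one solution in $[-1,1]$ (Lemma \ref{lem:kernel}). At this correlation, set
\begin{align}\label{eq:H}
H(\theta,\theta')=\E\bigl[\bigl(\beta_0-af_s(s\beta_0+\sqrt sZ)\bigr)\bigl(\beta_0-a'f_{s'}(s'\beta_0+\sqrt{s'}Z')\bigr)\bigr].
\end{align}

\begin{theorem}\label{th:risk}
Suppose that Assumption \ref{as:model} holds. Fix $m$, weights with sum one, and realizable types $\theta_i=(a_i,s_i)$, which need not be distinct. Write $d_i=d(\theta_i)$. Suppose that $|S_i|=\lfloor a_ip\rfloor$, $|T_i|=\lfloor d_ip\rfloor$ and, for $i\ne k$,
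\[
|S_i\cap S_k|/p\to a_ia_k,\qquad |T_i\cap T_k|/p\to d_id_k/\delta .
\]
Let $\hat\beta_i$ equal $\E[\beta\mid X_{T_i,S_i},y_{T_i}]$ on $S_i$ and zero elsewhere. Then $L(\hat\beta_w)\to\sum_{i,k}w_iw_kh_{ik}$ in probability, where $h_{ii}=\rho-a_iq(s_i)$ and $h_{ik}=H(\theta_i,\theta_k)$ for $i\ne k$.
\end{theorem}

These overlaps are those of independent random subsets. When $(h_{ik})$ is invertible, the optimal weights are proportional to $(h_{ik})^{-1}\mathbf 1$, as in \cite{AK}. This family of estimators is already optimal among all those covered by Theorem \ref{th:lower}.

\begin{theorem}\label{th:upper}
Suppose that Assumption \ref{as:model} holds and that $\alpha,\eta$ are as in Assumption \ref{as:patch}. For every $\varepsilon>0$ there is an estimator as in Theorem \ref{th:risk}, with $a_i<\alpha$ and $d_i<\eta\delta$, whose limiting loss is at most $R_*+\varepsilon$. Its number of candidates and its weights do not depend on $p$ or on the data.
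\end{theorem}
\begin{proof}
Both theorems are proved in Appendix \ref{ap:upper}.
\end{proof}

\subsection{Comparison with message passing and with the Bayes risk}

Let $s_{\rm AMP}$ be the smallest fixed point of $\Psi$. Then $e(s_{\rm AMP})$ is the limiting risk of Bayes AMP on the full data \cite{BKMMZ}.

\begin{corollary}
Suppose that Assumptions \ref{as:model} and \ref{as:patch} hold.
\begin{itemize}
\item[(i)] There is $c_0>0$, depending only on $(\pi,\varphi_0,\delta)$, such that $R_*=e(s_{\rm AMP})$ whenever $\min(\alpha,\eta)<c_0$.
\item[(ii)] If $\Psi$ has only one fixed point, then $R_*$ is the limiting full-data Bayes risk, however small $\alpha$ and $\eta$ are.
\end{itemize}
\end{corollary}
\begin{proof}
We have $s_0\le\eta\delta J((1-\alpha)\rho)$ and $\delta J(\rho)=\Psi(0)<s_{\rm AMP}$. Hence $s_0<s_{\rm AMP}$ if $\alpha$ or $\eta$ is small, which gives (i). In (ii), the fixed point is the unique maximizer of $\Phi_{1,\delta}$, and Lemma \ref{lem:bayes} applies.
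\end{proof}

The condition $\log m=o(p)$ in Theorem \ref{th:lower} is sharp.

\begin{proposition}\label{pr:exp}
Under Assumption \ref{as:model}, fix $\kappa,\varepsilon>0$. For large $p$ there are at most $e^{\kappa p}$ constant candidates of norm $O(\sqrt p)$, and data-driven weights in the simplex, such that $L(\hat\beta_w)\le L(\E[\beta\mid X,y])+\varepsilon$.
\end{proposition}
\begin{proof}
Take a fine grid of $N$ points in the convex hull of the support of $\pi$, and split the features into $k$ nearly equal blocks. The candidates are $k$ times the grid-valued vectors supported on one block. There are at most $kN^{\lceil p/k\rceil}\le e^{\kappa p}$ of them if $k$ is a large constant. In each block, give weight $1/k$ to the candidate obtained by rounding the posterior mean.
\end{proof}

\section{Example}

Consider case (L) with $\pi$ uniform on $\{-1,1\}$ and $\delta=0.4$. Let every candidate use all the samples and half of the features, so that $\eta=1$ and $\alpha=1/2$. The critical points of $\Phi_{\alpha,\delta}$ solve
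\[
s\bigl(\sigma^2+\tfrac12+\tfrac12e(s)\bigr)=0.4 .
\]
Here $0\le f_s'\le1$, so $q'(s)\le e(s)\le1/(1+s)$ and the left side is strictly increasing. Thus Assumption \ref{as:patch} holds and $s_0<0.8$. A one-dimensional integration gives $e(1)=1-\E\tanh(1+Z)\approx0.45$. Hence $\Psi(1)<1$, so $s_*<1$ and $R_*>0.44$ for every $\sigma>0$.

For a patch with all the features,
\[
\Phi_{1,d}(s)=d\log\frac{\sigma^2+1}{\sigma^2+e(s)}-\int_0^stq'(t)\,dt,\qquad \int_0^\infty tq'(t)\,dt=\int_0^\infty e(t)\,dt=2\log2 .
\]
Comparison with $s\to\infty$ shows that every maximizer satisfies $\sigma^2+e(s)\le4^{1/d}\sigma^2$. Letting $d\uparrow0.4$ through regular values, we find that the full-data Bayes risk is asymptotically at most $31\sigma^2$.

As $\sigma\to0$, the data therefore determine $\beta$ almost exactly. Nevertheless, every average of $e^{o(p)}$ such candidates that satisfies \eqref{eq:norm} has loss above $0.44$ with probability tending to one.

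\section{Conclusion}

Within the model of Assumptions \ref{as:model} and \ref{as:patch}, norm-bounded model averaging improves the accuracy of one candidate exactly up to the next fixed point of state evolution. Finitely many candidates with fixed weights come arbitrarily close to that point. Passing it requires larger patches or exponentially many candidates.

The results assume an isotropic Gaussian design and an i.i.d.\ prior, and the optimal candidates use the prior and the response model. Theorem \ref{th:upper} gives no bound on the number of candidates or on the size of the weights, and it does not assert that the posterior means can be computed efficiently. We have not treated nonregular patch sizes. It would also be of interest to find the optimal risk for a fixed exponent $p^{-1}\log m$ and a fixed constant in \eqref{eq:norm}.

\appendix
\section{Appendix}

\subsection{Notation}

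Samples $\mu$ and features $j$ are both called \emph{nodes}. For a node $i$, $x_i$ is the corresponding row or column of $X$. We adjoin an independent vector $\zeta\sim N(0,I_p)$. The letters $K,K'$ denote sets of nodes of bounded size, and all estimates are uniform in these sets. Let $\beta^K$ be $\beta$ with its coordinates in $K$ set to zero.

{\bf Cavity laws.} Under $\P^K$, the variables $X,\beta,\zeta$ keep their law. For $\mu\notin K$, $y_\mu$ is drawn from $\varphi_0(\cdot\mid x_\mu^\top\beta^K)$. For $\mu\in K$, it is drawn independently from a density $\varphi_{\rm ref}$, which is Laplace in case (L) and uniform in case (B). Thus $\P^\emptyset=\P$, and under $\P^K$ the rows and columns in $K$ are independent of all other variables.

{\bf Families.} A \emph{family} $V$ consists of vectors $V^K$ in $\R^p$ or $\R^n$. The vector $V^K$ vanishes on $K$ and is a function of the entries of $(X,y,\beta,\zeta)$ that are not attached to a node of $K$. We write $V=V^\emptyset$ and $V^i=V^{\{i\}}$. The family is \emph{stable} if $\|V^K-V\|=o_P(\sqrt p)$ and, for every $k<\infty$, its coordinates are bounded in $L^k(\P^{K'})$. Our families in $\R^p$ are uniformly bounded. For families $b$ in $\R^p$ and $r$ in $\R^n$, define, at nodes outside $K$,
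\[
(\mathsf G_vb)^K_\mu=g_v(y_\mu,x_\mu^\top b^{K\cup\{\mu\}}),\qquad (\mathsf F_sr)^K_j=f_s(x_j^\top r^{K\cup\{j\}}),\qquad u=\mathsf G_0\beta .
\]
We say that $b$ is \emph{at level} $Q$ if $\|b\|^2/p$ and $\ip b\beta/p$ tend to $Q$ in probability. Similarly, $r$ is at level $s$ if $\|r\|^2/p$ and $\ip ru/p$ tend to $s$.

{\bf Null vectors.} A vector $V$ whose coordinates have bounded moments of every order is \emph{null} for a $\sigma$-field $\D$ if
\[
\sup_F\,\E|\ip FV|/p\to0,
\]
where $F$ ranges over $\D$-measurable vectors with $\|F\|\le\sqrt p$.

\subsection{Proof of Theorem \ref{th:lower}}\label{ap:lower}

\subsubsection{Proof sketch}
We construct one vector $\Delta$, the same for all patches, with $\|\Delta\|^2\approx\ip\Delta\beta\approx pR_*$. We then show that a function of one patch correlates with $\Delta$ only with exponentially small probability. A union bound and the Cauchy--Schwarz inequality give the theorem.

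The exponential bound has three steps. First, a cavity induction shows that $\Delta$ cannot be predicted from a patch, even with a weak noisy observation of $\Delta$. Second, this excludes subexponential lists of guesses made from one patch. Third, a rare correlation would produce such a list by reverse hypercontractivity.

\subsubsection{Detailed proof}
Enlarge all patches so that $|S|=\lfloor\alpha p\rfloor$ and $|T|=\lfloor\eta n\rfloor$. With functions applied coordinatewise and $\hat r^{-1}=0$, define
\begin{align}\label{eq:amp}
\hat b^0=f_{s_*}(s_*\beta+\sqrt{s_*}\zeta),\qquad
\hat r^t=g_{R_*}(y,X\hat b^t-R_*\hat r^{t-1}),\qquad
\hat b^{t+1}=f_{s_*}(X^\top\hat r^t+s_*\hat b^t).
\end{align}
Put $\Delta_t=\beta-\hat b^t$. Lemma \ref{lem:amp} shows that $\hat b^t$ is within $o_P(\sqrt p)$ of a stable family $b_*^t$ at level $q(s_*)$. Hence
\begin{align}\label{eq:cert}
\|\Delta_t\|^2/p\to R_*,\qquad \ip{\Delta_t}\beta/p\to R_*\qquad\text{in probability.}
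\end{align}

{\bf Step 1: one patch and a weak observation.} Fix a patch, a number $t$ and any sequence $\lambda_p\to0$. Let $Y=\sqrt{\lambda_p}\Delta_t+\xi$, where $\xi\sim N(0,I_p)$ is independent, and let $\D=\sigma(X_{T,S},y_T,Y)$. We claim that there are numbers $\varepsilon_t\to0$, independent of $(\lambda_p)$, such that
\begin{align}\label{eq:step1}
\limsup_p\,\sup_F\,\E|\ip F{\Delta_t}|/p\le\varepsilon_t,
\end{align}
where $F$ is $\D$-measurable and $\|F\|\le\sqrt p$.

Let $b^0=\bar b$ be the family of Lemma \ref{lem:bayes}, and let $v_0=\rho-\alpha q(s_0)$. Define recursively
\[
r^k=\mathsf G_{v_k}b^k,\qquad s_{k+1}=\delta J(v_k),\qquad b^{k+1}=\mathsf F_{s_{k+1}}r^k,\qquad v_{k+1}=e(s_{k+1}).
\]
We have $s_0\le s_1\le\Psi(s_0)$ and $s_{k+1}=\Psi(s_k)$ for $k\ge1$, so $s_k\uparrow s_*$. By Lemma \ref{lem:overlap}, $b^k$ is at level $\rho-v_k$ and $r^k$ is at level $s_{k+1}$. Lemma \ref{lem:bayes} shows that $\beta-b^0$ is null for $\D$. By Lemma \ref{lem:step}, whose hypothesis on $\Delta_t$ is verified in Lemma \ref{lem:amp}, every $\beta-b^k$ is null for $\D$.

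It remains to compare $b^t$ with $b_*^t$. Let $c_k$ be the cosine of the angle between $r^{k-1}$ and the vector $r_*^{k-1}$ of Lemma \ref{lem:amp}. Put $\theta_k=(1,s_k)$ and $\theta_*=(1,s_*)$. Both parts of Lemma \ref{lem:overlap} give, for $k\ge1$,
\begin{align*}
\ip{b^k}{b_*^k}/p&=q(s_k)q(s_*)/\rho+\varsigma_k\varsigma_*M_{\theta_k\theta_*}(c_k)+o_P(1),\\
c_{k+1}&=\sqrt{s_{k+1}/s_k}\;\Gamma_{\theta_k\theta_*}(c_k)+o_P(1).
\end{align*}
Since $\mathsf A_\theta$ and $\mathsf B_\theta$ are $L^2$-continuous in $\theta$, the maps in the second line converge uniformly on $[-1,1]$ to $\Gamma_{\theta_*\theta_*}$. By Lemma \ref{lem:kernel}(iii), this limit fixes $1$ and exceeds the identity on $[-1,1)$. Thus $c_k\to1$ in probability when first $p\to\infty$ and then $k\to\infty$, whatever the value of $c_1$. As $M_{\theta_*\theta_*}(1)=1$, the first line shows that
\[
\varepsilon_t:=\limsup_p\E\|b^t-\hat b^t\|/\sqrt p\to0 .
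\]
Now \eqref{eq:step1} follows from $\Delta_t=(\beta-b^t)+(b^t-\hat b^t)$.

Fix $\varepsilon>0$ and $t$ with $\varepsilon_t<\varepsilon/2$, and write $\Delta=\Delta_t$.

{\bf Step 2: lists.} Let $F_1,\dots,F_N$ be functions of one patch and of independent randomness, with $\|F_i\|\le\sqrt p$ and $\log N=o(p)$. We claim that
\begin{align}\label{eq:list}
\P\bigl(\max_i\ip{F_i}\Delta>\varepsilon p/2\bigr)\to1\quad\text{is impossible along any subsequence.}
\end{align}
Choose $\lambda_p\to0$ with $\log(2N)=o(\lambda_pp)$, and let $\hat\imath$ maximize $\ip{F_i}Y$. Since
\[
\max_i|\ip{F_i}\xi|=O_P\bigl(\sqrt{p\log(2N)}\bigr)=o_P(\sqrt{\lambda_p}\,p),
\]
we have $\ip{F_{\hat\imath}}\Delta\ge\max_i\ip{F_i}\Delta-o_P(p)$. The convergence in \eqref{eq:list} would therefore contradict \eqref{eq:step1}.

{\bf Step 3: exponential bound.} We claim that there is $c>0$ such that, for all large $p$ and every function $F$ of one patch with $\|F\|\le\sqrt p$,
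\begin{align}\label{eq:exp}
\P(\ip F\Delta>\varepsilon p)\le e^{-cp}.
\end{align}
By exchangeability it suffices to consider one patch. If the claim fails, then along a subsequence there are events $A=\{\ip F\Delta>\varepsilon p\}$ with $\P(A)\ge e^{-o(p)}$.

Represent the model by a standard Gaussian vector $G=(G^X,G^\beta,\zeta,G^y)$. Here $X=G^X/\sqrt p$, and $\beta_j$ is the quantile transform of $G^\beta_j$. With $z=X\beta$, put $y=z+\sigma G^y$ in case (L). In case (B), put $y_\mu=1$ exactly when $\mathsf N(G^y_\mu)\le\varphi_0(1\mid z_\mu)$, where $\mathsf N$ is the normal distribution function.

Fix a small $\tau>0$ and an independent copy $\tilde G$. Define $G'$ by replacing $G^y$ with $\sqrt{1-\tau^2}G^y+\tau\tilde G^y$, and by doing the same to the other components with a parameter $\tau'\in(0,\tau^2]$. Primes denote quantities computed from $G'$. We take $\tau'$ so small that $\E(\beta_1-\beta_1')^2\le\tau^4$.

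Gaussian norm bounds and Hoeffding's inequality give an event $\mathcal C$, with $\P(\mathcal C^c)\le e^{-c(\tau)p}$, on which
\begin{gather*}
\|X\|,\|X'\|\le C,\qquad \|G^y\|,\|\tilde G^y\|\le C\sqrt p,\\
\|X-X'\|\le C\tau^2,\qquad \|\beta-\beta'\|+\|\zeta-\zeta'\|\le C\tau^2\sqrt p .
\end{gather*}
Matrix norms are operator norms, and $C$ does not depend on $\tau$. In case (L), it follows that $\|y-y'\|\le C\tau\sqrt p$. In case (B), we may also require that $y$ and $y'$ differ in at most $C\sqrt\tau p$ places. Indeed, $y_\mu\ne y_\mu'$ implies
\[
|\mathsf N(G^y_\mu)-\varphi_0(1\mid z_\mu)|\le C|G_\mu^y-G_\mu'^y|+C|z_\mu-z_\mu'| .
\]
The right side exceeds $\sqrt\tau$ for $O(\tau p)$ indices, while the events that the left side is at most $\sqrt\tau$ are independent given $z$ and have probability at most $2\sqrt\tau$.

The functions in \eqref{eq:amp} are Lipschitz. Hence $\|\Delta-\Delta'\|\le C_t\tau^{1/4}\sqrt p\le\varepsilon\sqrt p/2$ on $\mathcal C$, if $\tau$ is small.

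The conditional probability $\P(G'\in A\mid G)$ equals $\mathsf T_\varrho\psi(G)$, where $\mathsf T_\varrho$ is the Gaussian noise operator, $\varrho^2=1-\tau'^2$, and $\psi$ is obtained from $\mathbf 1_A$ by adding the remaining noise to $G^y$. Thus $0\le\psi\le1$ and $\E\psi=\P(A)$. Lemma \ref{lem:borell} with exponents $\pm\gamma$, where $\gamma=\tau'^2/4$, gives
\[
\E\bigl[\P(G'\in A\mid G)^{-\gamma}\bigr]\le1/\E\psi^\gamma\le1/\P(A).
\]
By Markov's inequality, with probability tending to one we have both $\P(G'\in A\mid G)\ge e^{-o(p)}$ and $\P(\mathcal C^c\mid G)\le e^{-c(\tau)p/2}$. Write $D$ and $D'$ for the patches of $G$ and $G'$. We conclude that
\begin{align}\label{eq:noisy}
\P\bigl(\ip{F(D')}\Delta>\varepsilon p/2,\ \mathcal C\bigm|G\bigr)\ge e^{-o(p)}\quad\text{with probability tending to one.}
\end{align}

We next imitate $D'$ using only $D$. Let the kernel $\mathcal K(D,\cdot)$ draw $X'_{T,S}$ from its conditional law given $X_{T,S}$. Independently, it draws $y_T'$ from $N(y_T,\sigma^2\tau^2I)$ in case (L), and uniformly from the Hamming ball of radius $C\sqrt\tau p$ about $y_T$ in case (B). For every measurable set $\mathcal B$,
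\begin{align}\label{eq:dom}
\P(D'\in\mathcal B,\ \mathcal C\mid G)\le e^{\kappa(\tau)p}\,\mathcal K(D,\mathcal B),\qquad 0<\kappa(\tau)\to0\text{ as }\tau\to0 .
\end{align}
In case (B), this follows by counting the points of the ball. In case (L), given $G,X',\beta'$, the vector $y_T'$ is $N(y_T+h,\sigma^2\tau^2I)$, with $\|h\|\le C\tau^2\sqrt p$ on $\mathcal C$. Its log density ratio against $N(y_T,\sigma^2\tau^2I)$ is
\[
\ip{\tilde G^y_T}h/(\sigma\tau)+\|h\|^2/(2\sigma^2\tau^2)\le C\tau p\quad\text{on }\mathcal C .
\]

Draw $\lceil e^{3\kappa(\tau)p}\rceil$ independent patches from $\mathcal K(D,\cdot)$ and apply $F$ to each. By \eqref{eq:noisy} and \eqref{eq:dom}, with probability tending to one, one of the resulting vectors has inner product above $\varepsilon p/2$ with $\Delta$. Letting $\tau\to0$ slowly gives a list of size $e^{o(p)}$, contrary to \eqref{eq:list}. This proves \eqref{eq:exp}.

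{\bf Step 4: conclusion.} Apply \eqref{eq:exp} to the $2m$ functions $\pm\sqrt p\,\hat\beta_i/\|\hat\beta_i\|$, taken to be zero when $\hat\beta_i=0$. Since $2me^{-cp}\to0$, with probability tending to one
\[
\|\beta-\hat\beta_w\|\,\|\Delta\|\ge\ip\beta\Delta-\varepsilon\sqrt p\sum_i|w_i|\|\hat\beta_i\| .
\]
The theorem follows from \eqref{eq:norm} and \eqref{eq:cert}, because $\varepsilon$ is arbitrary. \qed

\subsection{Proofs of Theorems \ref{th:risk} and \ref{th:upper}}\label{ap:upper}

\subsubsection{Proof sketch}
The cavity equations close on the correlation between two candidates, which gives Theorem \ref{th:risk}. The kernel $H$ is analytic. Therefore affine combinations of realizable types approximate every type in the same component of $\Theta$, and that component extends up to $(1,s_*)$.

\subsubsection{Detailed proofs}
\begin{proof}[Proof of Theorem \ref{th:risk}]
Consider two distinct candidates, of types $\theta$ and $\theta'$. Let $\bar b,\bar b'$ and $\bar r,\bar r'$ be their families from Lemmas \ref{lem:bayes} and \ref{lem:step}. The candidates are within $o_P(\sqrt p)$ of $\bar b$ and $\bar b'$, whose levels give the diagonal terms. Let $c_p$ be the cosine of the angle between $\bar r$ and $\bar r'$. Lemma \ref{lem:step}(iii) and Lemma \ref{lem:overlap}(ii), summed over $S\cap S'$, give
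\[
\ip{\bar b}{\bar b'}/p=QQ'/\rho+\varsigma\varsigma'M_{\theta\theta'}(c_p)+o_P(1).
\]
Lemma \ref{lem:overlap}(i), summed over $T\cap T'$, then gives $c_p=\Gamma_{\theta\theta'}(c_p)+o_P(1)$. By continuity and uniqueness, $c_p$ converges in probability to the fixed point. Hence $\ip{\beta-\bar b}{\beta-\bar b'}/p\to H(\theta,\theta')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\mathcal R$ be the set of realizable types for which $(a,d(\theta))$ lies in a small rectangle $(\alpha-\epsilon_0,\alpha)\times(\eta\delta-\epsilon_0,\eta\delta)$. Since $s_0$ is the unique maximizer of $\Phi_{\alpha,\eta\delta}$, these types have $s$ close to $s_0$. For fixed $a$, the Lipschitz function $s\mapsto d(a,s)$ maps the section of $\mathcal R$ onto an interval minus a countable set. Each section thus has positive measure, and so does the Borel set $\mathcal R$.

The function $d(a,s)$ decreases in $a$, and $d(1,s)=\delta s/\Psi(s)<\delta$ on an interval $[s_0-\epsilon_1,s_*)$. We may therefore move within $\Theta$ by first raising $a$ close to $1$ and then changing $s$. It follows that $\mathcal R$ lies in one component $\Theta_0$ of $\Theta$. For each $s\in[s_0,s_*)$, this component contains $(a,s)$ for all $a<1$ close enough to $1$.

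By Lemma \ref{lem:kernel}(ii), $H(\theta,\theta')=\ip{\Xi(\theta)}{\Xi(\theta')}$ for a map $\Xi$ into a Hilbert space, and $H$ is real analytic. Then $\Xi$ is smooth, and for every multi-index $k$,
\[
\|\partial^k\Xi(\theta)\|^2=\partial_\theta^k\partial_{\theta'}^kH(\theta,\theta')\big|_{\theta'=\theta}\le C^{|k|+1}(2|k|)!
\]
locally uniformly. So $\Xi$ is real analytic. A continuous linear functional that is constant on $\Xi(\mathcal R)$ is then constant on $\Xi(\Theta_0)$, because $\mathcal R$ has positive measure. Thus $\Xi(\Theta_0)$ lies in the closed affine hull of $\Xi(\mathcal R)$.

The Cauchy--Schwarz inequality in \eqref{eq:H} gives $\|\Xi(a,s)\|^2\le e(s)+(1-a)^2q(s)$. Taking $s$ close to $s_*$ and then $a$ close to $1$, we find $\theta_1,\dots,\theta_k\in\mathcal R$ and weights $w_l$ with sum one such that
\[
\sum_{l,l'}w_lw_{l'}H(\theta_l,\theta_{l'})\le R_*+\varepsilon/2 .
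\]
Use $N$ candidates of type $\theta_l$, each with weight $w_l/N$. A typical realization of independent uniform subsets supplies deterministic subsets with the required overlaps. By Theorem \ref{th:risk}, the limiting loss differs from the last sum by $O(1/N)$.
\end{proof}

\subsection{Known results}

\begin{lemma}[\cite{BKMMZ}, Theorem 2]\label{lem:replica}
Let $(a,d)$ be regular, with maximizer $s$. Let $\beta\sim\pi^{\otimes N}$, and observe $n'$ independent pairs with $x\sim N(0,(a/N)I_N)$ and $y\sim\varphi_{(1-a)\rho}(\cdot\mid x^\top\beta)$, where $n'/N\to d/a$. If $\tilde\beta$ is a draw from the posterior, then $|\ip\beta{\tilde\beta}|/N\to q(s)$ in probability.
\end{lemma}

In \cite{BKMMZ}, the limit is the maximizer of a function of the overlap. After the substitution $q=q(s)$, that function is $\Phi_{a,d}(s)/2$ plus a constant.

\begin{lemma}[\cite{Borell}]\label{lem:borell}
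Let $\mathsf T_\varrho$ be the Gaussian noise operator with correlation $\varrho\ge0$, in any dimension. If $\gamma'\le\gamma<1$ are nonzero and $\varrho^2\le(1-\gamma)/(1-\gamma')$, then every $\psi\ge0$ satisfies
\[
\bigl(\E(\mathsf T_\varrho\psi)^{\gamma'}\bigr)^{1/\gamma'}\ge(\E\psi^\gamma)^{1/\gamma}.
\]
\end{lemma}

\subsection{Auxiliary lemmas}

Assumption \ref{as:model} is in force throughout.

\begin{lemma}[Scalar identities]\label{lem:scalar}
The function $f_s$ and its first two derivatives are bounded. The function $g_v$ is Lipschitz in $(y,\omega)$ and has two bounded $\omega$-derivatives. With the arguments distributed as in the definitions of $q$ and $J$,
\begin{gather*}
\E\beta_0f_s=q(s),\qquad \E f_s'=e(s),\qquad q'(s)=\E(f_s')^2>0,\\
\E\partial_\omega g_v=-J(v),\qquad -J'(v)=\E(\partial_\omega g_v)^2 .
\end{gather*}
For $v\le v_0$, fixed $(y,\bar\omega)$ and $\omega=\bar\omega+\sqrt{v_0-v}\,W$,
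\begin{align}\label{eq:tower}
\E_W\bigl[\varphi_v(y\mid\omega)\{g_v(y,\omega)-g_{v_0}(y,\bar\omega)\}\bigr]=0,\qquad \int\varphi_v(y\mid\omega)g_v(y,\omega)\,dy=0 .
\end{align}
The function $J$ is positive and strictly decreasing. For each $a$, the pair $(a,d)$ is regular for all but countably many $d$.
\end{lemma}
\begin{proof}
The derivatives of $f_s$ are cumulants of a bounded variable, and $f_s'$ is the posterior variance. In case (L), $g_v$ is linear. In case (B), $g_v$ and its derivatives are polynomials in weighted averages of the bounded derivatives of $\log\varphi_0$. The identities \eqref{eq:tower} and $\E\partial_\omega g_v=-J(v)$ follow by differentiating $\varphi_{v_0}(y\mid\bar\omega)=\E\varphi_v(y\mid\omega)$ and $\int\varphi_v\,dy=1$.

Let $B$ be a Brownian motion. The process $f_s(s\beta_0+B_s)$ is a martingale in the filtration of the observations. If $y\sim\varphi_0(\cdot\mid B_\rho)$, then by \eqref{eq:tower} the process $g_{\rho-Q}(y,B_Q)$ is a martingale in the filtration of $B$ enlarged by $y$. Their quadratic variations give $q'$ and $J'$.

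In case (B), $\E[yz]\ne0$ gives $J(\rho)>0$, and so $J>0$. If $\partial_\omega g_v$ vanished identically, then $\varphi_v(y\mid\cdot)$ would be a bounded exponential, forcing $J(v)=0$. Thus $J$ is strictly decreasing. Finally, $\max_s\Phi_{a,d}(s)$ is convex in $d$, and distinct maximizers give distinct subgradients.
\end{proof}

\begin{lemma}[Change of law]\label{lem:law}
\begin{itemize}
\item[(i)] The laws $\P^K$ are mutually contiguous. For each $k$ and large $p$, the density $d\P^K/d\P^{K\cup\{i\}}$ is bounded in $L^k(\P^{K\cup\{i\}})$.
\item[(ii)] If $V$ does not involve $x_i$, then $\|x_i^\top V\|_{L^k(\P^K)}\le C\bigl\|\,\|V\|/\sqrt p\,\bigr\|_{L^{2k}(\P^{K\cup\{i\}})}$. Consequently, $\mathsf G_v$ and $\mathsf F_s$ preserve stability.
\item[(iii)] Let $K$ consist of features, and put $s_\infty=\delta J(0)$. In $L^2(\P^K)$,
\[
\frac{d\P}{d\P^K}=\prod_{j\in K}\exp\bigl(\beta_jx_j^\top u^K-s_\infty\beta_j^2/2\bigr)+o(1).
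\]
\end{itemize}
\end{lemma}
\begin{proof}
For a sample, the density is $\varphi_0(y\mid z)/\varphi_{\rm ref}(y)\le Ce^{|z|}$, and $z$ is conditionally Gaussian with bounded variance. For a feature, use
\[
\int\varphi_0(y\mid z+t)^k\varphi_0(y\mid z)^{1-k}\,dy\le e^{C_kt^2}.
\]
This is a direct calculation in case (L). In case (B), it follows from Taylor's formula for $|t|\le1$ and from the bounded first derivative for $|t|>1$. The $k$-th moment of the density is thus at most $\E e^{C_k'\|x_j\|^2}=O(1)$. The Kullback--Leibler divergences in both directions are bounded, which gives contiguity.

Part (ii) follows from the Cauchy--Schwarz inequality, since $x_i$ is independent of $V$ under $\P^{K\cup\{i\}}$. Stability then follows from the Lipschitz property of $f_s$ and $g_v$.

For (iii), expand the log density to second order in $\sum_{j\in K}x_j\beta_j$. The remainder is $O_P(p^{-1/2})$, and $p^{-1}\sum_\mu\partial_z^2\log\varphi_0(y_\mu\mid x_\mu^\top\beta^K)\to-s_\infty$. Both the density and the stated product have bounded moments, so convergence in probability implies convergence in $L^2$.
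\end{proof}

\begin{lemma}[Null vectors]\label{lem:null}
\begin{itemize}
\item[(i)] Among vectors whose coordinates have bounded moments, those null for $\D$ form a linear space. Nullness is preserved by $o_P(\sqrt p)$ perturbations, by adding independent randomness to $\D$, and by passing to a contiguous law under which the moment bounds hold.
\item[(ii)] Such a vector is null if $\max_{i\ne i'}\E\bigl|\E[V_iV_{i'}\mid\D]\bigr|\to0$.
\item[(iii)] Let $V_1,\dots,V_k$ be null for $\G$, with $(\ip{V_l}{V_{l'}}/p)_{l,l'}\to\Sigma$ in probability for a constant matrix $\Sigma$. Let $x,x'$ be independent $N(0,I/p)$ vectors, independent of $\G$ and the $V_l$. Given $(\G,x,x')$, the law of $((x^\top V_l)_l,(x'^\top V_l)_l)$ converges weakly in probability to $N(0,\Sigma)^{\otimes2}$.
\end{itemize}
\end{lemma}
\begin{proof}
By uniform integrability, nullness means that $\ip FV=o_P(p)$ for every admissible sequence $F$. This gives (i). For (ii), let $\Omega=\E[VV^\top\mid\D]/p$. Then $\E[\ip FV^2\mid\D]\le p^2\|\Omega\|_{\rm F}$, and the hypothesis and the moment bounds give $\E\|\Omega\|_{\rm F}^2\to0$.

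For (iii), take a copy $(\tilde V_l)$ that is conditionally independent of $(V_l)$ given $\G$. By (i), $\ip{V_l}{\tilde V_{l'}}=o_P(p)$. Integrating first over $x,x'$, we see that the conditional characteristic function has mean tending to the Gaussian value. Its mean squared modulus, computed with the copy, tends to the square of that value.
\end{proof}

We will apply (iii) to continuous functions of these projections and of tight parameters that are known or independent. The functions have at most exponential growth and are bounded in $L^2$. By truncation, their conditional expectations may be computed under the limiting Gaussian law, with an $o(1)$ error in $L^1$.

\begin{lemma}[Overlaps]\label{lem:overlap}
Let $T_0$ and $S_0$ be deterministic sets of samples and features.
\begin{itemize}
\item[(i)] Let $b_1,\dots,b_k$ be bounded stable families in $\R^p$, and let $\psi$ be a bounded Lipschitz function or a product of two Lipschitz functions. Then
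\[
\frac1p\sum_{\mu\in T_0}\psi\bigl(y_\mu,(x_\mu^\top b_l^\mu)_l\bigr)=\frac{|T_0|}p\,\E'\psi(y,\omega)+o_P(1).
\]
Under $\E'$, the vector $(z,\omega)$ is centered Gaussian with covariance $1/p$ times the Gram matrix of $(\beta,b_1,\dots,b_k)$, and $y\sim\varphi_0(\cdot\mid z)$.
\item[(ii)] Let $r_1,\dots,r_k$ be stable families in $\R^n$, and let $\psi$ be bounded and Lipschitz. Then
\[
\frac1p\sum_{j\in S_0}\psi\bigl(\beta_j,(x_j^\top r_l^j)_l\bigr)=\frac{|S_0|}p\,\E'\psi\bigl(\beta_0,(\beta_0\ip{r_l}u/p+\xi_l)_l\bigr)+o_P(1).
\]
Under $\E'$, the vector $(\xi_l)$ is centered Gaussian, independent of $\beta_0$, with covariance $(\ip{r_l}{r_{l'}}/p)$.
\end{itemize}
In particular, if $b$ is at level $\rho-v$ and $|T_0|/p\to d$, then $\mathbf 1_{T_0}\mathsf G_vb$ is at level $dJ(v)$. If $r$ is at level $s$, then $\mathsf F_sr$ is at level $q(s)$.
\end{lemma}
\begin{proof}
Subtract $\E'\psi$ from each summand. It suffices to show that the product of two distinct centered summands has expectation $o(1)$. Let $K$ be their two nodes. By stability and Lemma \ref{lem:law}(ii), we may replace every vector by its $K$-version, including those in the Gram matrix.

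In (i), the two summands are then conditionally independent and centered, given $\beta$, $\zeta$ and the other samples. In (ii), pass to $\P^K$ by Lemma \ref{lem:law}(iii), and replace $s_\infty$ by $\|u^K\|^2/p=s_\infty+o_P(1)$. The resulting density shifts each Gaussian vector $x_j$, $j\in K$, by $\beta_ju^K/p$. The conditional expectation again factorizes and vanishes.

The last assertions follow from Lemma \ref{lem:scalar}, since \eqref{eq:tower} gives $\E[g_0(y,z)g_v(y,\omega)]=J(v)$.
\end{proof}

\begin{lemma}[One Bayes candidate]\label{lem:bayes}
Let $(a,d)$ be regular with maximizer $s$, and let $|S|=ap+O(1)$ and $|T|/p\to d$. There is a bounded stable family $\bar b$ of functions of the patch, supported on $S$ and at level $aq(s)$, with the following property. Let $\|\Delta\|\le C\sqrt p$, $\lambda_p\to0$ and $Y=\sqrt{\lambda_p}\Delta+\xi$, with $\xi\sim N(0,I_p)$ independent. Then $\beta-\bar b$ is null for $\sigma(X_{T,S},y_T,Y)$. Moreover, $\E\|\E[\beta\mid X_{T,S},y_T]-\bar b\|^2=o(p)$.
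\end{lemma}
\begin{proof}
Given $(\beta,X_{T,S})$, the responses in $T$ have densities $\varphi_{v'}(\cdot\mid x_{\mu,S}^\top\beta_S)$, where $v'=\|\beta_{S^c}\|^2/p$. Define the \emph{nominal} law by replacing $v'$ with $(1-a)\rho$ and multiplying $x_{\mu,S}^\top\beta_S$ by $\sqrt{ap/|S|}$. Keep the conditional law of all other variables given $\beta$ and the patch. The squared changes of parameters have expectation $O(1/p)$ per response. The divergences in both directions are therefore bounded, and the two laws are mutually contiguous. We first work under the nominal law, which is that of Lemma \ref{lem:replica}.

Let $D_k$ consist of the first $|T|+k$ nominal samples, where $k=o(p)$ may be negative and $D_0$ is the patch. Put $b_k=\E[\beta\mid D_k]$ and $\mathsf e(k)=\E\|\beta-b_k\|^2/p$.

\emph{An information bound.} Let $N\to\infty$ with $N=o(p)$. Let $U$ satisfy $I(\beta;U\mid D_k)=o(N)$, and let it be independent of later samples given $(\beta,D_k)$. We show that
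\begin{align}\label{eq:info}
\E\|\beta-\E[\beta\mid D_k,U]\|^2/p\ge\mathsf e(k+N)-o(1).
\end{align}
By data processing and the chain rule, there is $k'\in[k,k+N)$ with $I(U;y\mid D_{k'},x)\to0$, where $(x,y)$ is the next sample. By Pinsker's inequality,
\[
\E[\operatorname{sign}y\mid D_{k'},U,x]-\E[\operatorname{sign}y\mid D_{k'},x]\to0\quad\text{in }L^2 .
\]
Gaussian integration by parts shows that the projection of $\E[\operatorname{sign}y\mid\beta,x]$ on linear functions of $x$ is $(c_1+o(1))x^\top\beta_S$. Here the error tends to zero in $L^2$, and $c_1=\E[z\operatorname{sign}y]/\rho\ne0$, computed for $z\sim N(0,\rho)$ and $y\sim\varphi_0(\cdot\mid z)$. Bessel's inequality therefore gives $\E\|\E[\beta_S\mid D_{k'},U]-(b_{k'})_S\|^2=o(p)$.

The coordinates outside $S$ are independent of each other and of the samples. Hence $\sum_{j\notin S}I(\beta_j;U\mid D_{k'})=o(p)$, and Pinsker's inequality gives the same conclusion for them. Conditioning on more samples decreases the error, so \eqref{eq:info} follows.

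\emph{Nullness.} Suppose that $\mathsf e(k)-\mathsf e(k+N)\to0$. Then \eqref{eq:info} gives $\E\|\E[\beta\mid D_k,U]-b_k\|^2=o(p)$. If $F$ is a function of $(D_k,U)$ with $\|F\|\le\sqrt p$, append the sign of $\ip F{\beta-b_k}$ to $U$. This adds bounded information, and the same estimate yields $\E|\ip F{\beta-b_k}|=o(p)$. So $\beta-b_k$ is null for $\sigma(D_k,U)$.

In particular, $\ip{\beta_S}{\tilde\beta_S}=\|b_k\|^2+o_P(p)$ for a posterior draw $\tilde\beta$. Lemma \ref{lem:replica} now shows that $b_k$ is at level $aq(s)$, and $\mathsf e(k)\to\rho-aq(s)$.

\emph{Removing the supposition.} Take $N=\lfloor p^{1/4}\rfloor$. Among any $N$ consecutive intervals of length $N$, there is one on which the monotone function $\mathsf e$ drops by at most $\rho/N$. Such intervals exist on both sides of any given $k=o(p)$. By monotonicity, $\mathsf e(k)\to\rho-aq(s)$ for every $k=o(p)$, and the supposition always holds. Now take $k=0$, $\bar b=b_0$ and $U=Y$. The Gaussian capacity bound gives $I(\beta;Y\mid D_0)\le C^2\lambda_pp/2=o(p)$, so a suitable $N$ exists. Nullness and the level transfer to $\P$ by contiguity.

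\emph{Stability.} Define $\bar b^K$ in the same way from the patch with $K$ deleted. The preceding argument shows that under $\P^K$, the vector $\beta-\bar b^K$ is null for the reduced patch. It is also null for the whole patch, since the extra variables are independent. By contiguity, this holds under $\P$. Hence $\bar b-\bar b^K$ is both null and a function of the patch, so its norm is $o_P(\sqrt p)$. The last assertion follows by testing $\beta-\bar b$ against $\E[\beta\mid X_{T,S},y_T]-\bar b$.
\end{proof}

\begin{lemma}[Cavity steps]\label{lem:step}
In Lemma \ref{lem:bayes}, denote the maximizer by $\bar s$, and put $\bar v=\rho-aq(\bar s)$ and $\bar r=\mathbf 1_T\mathsf G_{\bar v}\bar b$. Suppose also that $\Delta$ is a family with $\|\Delta-\Delta^K\|=O_P(1)$. Nullness below refers to $\D=\sigma(X_{T,S},y_T,Y)$.
\begin{itemize}
\item[(i)] If $b$ is bounded, stable and at level $\rho-v$, and $\beta-b$ is null, then $\mathsf G_vb-\bar r$ is null.
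\item[(ii)] If $r$ is stable and at level $s$, and $r-\bar r$ is null, then $\beta-\mathsf F_sr$ is null.
\item[(iii)] $\|\bar b-\mathbf 1_S\mathsf F_{\bar s}\bar r\|=o_P(\sqrt p)$.
\end{itemize}
\end{lemma}
\begin{proof}
The family $\bar r$ is a function of the patch and is at level $dJ(\bar v)=\bar s$. We verify the criterion of Lemma \ref{lem:null}(ii) for a pair $K$ of nodes.

Replacing $\Delta$ by $\Delta^K$ in $Y$ changes the joint law by $o(1)$ in total variation, because $\lambda_p\|\Delta-\Delta^K\|^2=o_P(1)$. Make this replacement under both $\P$ and $\P^K$. Let $\G$ be generated by $Y$ and the patch with $K$ deleted. By stability and contiguity, the $K$-versions of our null vectors are null for $\G$ under $\P^K$. Let $\D^+\supset\D$ be generated by $\G$, the vectors $x_i$ for $i\in K$, and the responses in $K\cap T$. For $\mathsf L=d\P/d\P^K$ and an integrable variable $\chi$,
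\begin{align}\label{eq:bayesrule}
\E\bigl|\E[\chi\mid\D]\bigr|\le\E^K\bigl|\E^K[\mathsf L\chi\mid\D^+]\bigr| .
\end{align}
We take $\chi$ to be the product of the two coordinates in question. By Lemma \ref{lem:law}(ii), we may use $K$-versions of all vectors inside $\chi$.

(i) Let $K$ be two samples. Then $\mathsf L=\prod_{\mu\in K}\varphi_0(y_\mu\mid x_\mu^\top\beta)/\varphi_{\rm ref}(y_\mu)$. Nullness gives $\ip{\beta-b}{\bar b}=o_P(p)$. Together with the levels, this shows that the null vectors $b-\bar b$ and $\beta-b$ have limiting normalized Gram matrix $\operatorname{diag}(\bar v-v,v)$. For $\mu\in K$, the number $\bar\omega=x_\mu^\top\bar b^K$ is $\D^+$-measurable. By Lemma \ref{lem:null}(iii), we may compute the right side of \eqref{eq:bayesrule} as if
\[
x_\mu^\top b^K=\omega=\bar\omega+\sqrt{\bar v-v}\,W,\qquad x_\mu^\top\beta=\omega+\sqrt v\,W',
\]
with independent standard normals for the two samples. The expectation factorizes, and integration over $W'$ turns $\varphi_0$ into $\varphi_v$. For $\mu\in T$, the factor vanishes by the first identity in \eqref{eq:tower}. For $\mu\notin T$, we have $\bar r_\mu=0$ and $y_\mu$ is integrated against $\varphi_{\rm ref}$, so it vanishes by the second.

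(ii) Let $K$ be two features. Part (i) with $b=\beta$ shows that $u-\bar r$ is null. The null vectors $r-\bar r$ and $u-r$ have limiting normalized Gram matrix $\operatorname{diag}(s-\bar s,s_\infty-s)$. For $j\in K$, put $\bar h=x_j^\top\bar r^K$. We may compute as if $x_j^\top r^K=\bar h+\xi_1$ and $x_j^\top u^K=\bar h+\xi_1+\xi_2$, where $\xi_1,\xi_2$ are independent centered Gaussians with these variances. Under $\P^K$, the $\beta_j$ for $j\in K$ are independent of all these variables and of $\D^+$. By Lemma \ref{lem:law}(iii), each factor is
\begin{multline*}
\E\bigl[e^{\beta_0(\bar h+\xi_1+\xi_2)-s_\infty\beta_0^2/2}\{\beta_0-f_s(\bar h+\xi_1)\}\bigr]\\
=\E\bigl[e^{\beta_0(\bar h+\xi_1)-s\beta_0^2/2}\{\beta_0-f_s(\bar h+\xi_1)\}\bigr]=0,
\end{multline*}
by the definition of $f_s$.

(iii) Take $\lambda_p=0$ and $K=\{j\}$ with $j\in S$. The same calculation gives
\[
\E^K[\mathsf L\beta_j^k\mid\D^+]=\E\bigl[\beta_0^ke^{\beta_0\bar h-\bar s\beta_0^2/2}\bigr]+o_P(1),\qquad k=0,1,
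\]
where the right expectation is over $\beta_0$. Since $\bar h$ is tight, $\E[\beta_j\mid\D^+]=f_{\bar s}(\bar h)+o_P(1)$. Under $\P$, the additional variables in $\D^+$ are independent of $\beta$ and the patch. So this is the posterior mean given the patch, and the last assertion of Lemma \ref{lem:bayes} completes the proof.
\end{proof}

\begin{lemma}[The certificate]\label{lem:amp}
Let $b_*^0$ be the family obtained from $\hat b^0$ by setting the coordinates in $K$ to zero. Define $r_*^t=\mathsf G_{R_*}b_*^t$ and $b_*^{t+1}=\mathsf F_{s_*}r_*^t$. For fixed $t$, the families $b_*^t$ and $r_*^t$ are stable and at levels $q(s_*)$ and $s_*$, and $\|\hat b^t-b_*^t\|=o_P(\sqrt p)$. If $\Delta_t^K$ is obtained by running \eqref{eq:amp} with $K$ deleted, then $\|\Delta_t-\Delta_t^K\|=O_P(1)$.
\end{lemma}
\begin{proof}
Stability and the levels follow from Lemmas \ref{lem:law} and \ref{lem:overlap}, since $\Psi(s_*)=s_*$.

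Write either half of the recursion as $V_k^K=\psi_k(h_k^K)$ with $h_k^K=x_k^\top U^{K\cup\{k\}}$. Here $U$ is the preceding family, and $\psi_k$ is $f_{s_*}$ or $g_{R_*}(y_k,\cdot)$. The following bounds hold for moments of every order under all the laws $\P^{K'}$, with the responses held fixed.
\begin{itemize}
\item[(a)] Deleting a node other than $k$ changes $h_k^K$ and $V_k^K$ by $O(p^{-1/2})$.
\item[(b)] Setting one entry of $X$ to zero changes them by $O(p^{-1/2})$ if the entry belongs to $x_k$, and by $O(p^{-1})$ otherwise.
\end{itemize}
Indeed, by induction $U^{K\cup\{k\}}$ changes in Euclidean norm by $O(1)$ in (a) and by $O(p^{-1/2})$ in (b), so Lemma \ref{lem:law}(ii) applies. If the entry belongs to $x_k$, this vector does not change and only one term of $h_k^K$ is removed.

Let $i$ be a node on the same side as $U$, and write $x_{ik}$ for the entry joining $i$ and $k$. Then
\[
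h_k-h_k^i=x_{ik}U_i^k+E_k,\qquad E_k=\sum_{l\ne i}x_{lk}\bigl(U_l^k-U_l^{\{i,k\}}\bigr)=O(p^{-1/2}).
\]
Taylor's formula and (a) give
\begin{align}\label{eq:ons}
x_i^\top(V-V^i)=U_i\sum_kx_{ik}^2\psi_k'(h_k^i)+\sum_kx_{ik}\psi_k'(h_k^i)E_k+O(p^{-1/2}).
\end{align}

We bound the second moment of the last sum under $\P^{\{i\}}$. The variable $E_k$ does not involve $x_{ik}$. For $k'\ne k$, setting $x_{ik'}=0$ changes $E_k$ by $O(p^{-1})$, by (b) and Lemma \ref{lem:law}(ii). After this replacement and the corresponding one in $E_{k'}$, the $(k,k')$ term has mean zero. Each off-diagonal term therefore has mean $O(p^{-5/2})$, and each diagonal term is $O(p^{-2})$. So the sum is $o_P(1)$.

The coefficient of $U_i$ in \eqref{eq:ons} is $p^{-1}\sum_k\psi_k'(h_k)+o_P(1)$. By Lemmas \ref{lem:scalar} and \ref{lem:overlap}, it tends to $-s_*$ when $V=r_*^t$ and to $R_*$ when $V=b_*^{t+1}$. Contiguity and the moment bounds now give
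\[
X^\top r_*^t+s_*b_*^t\approx\bigl(x_j^\top(r_*^t)^j\bigr)_j,\qquad Xb_*^{t+1}-R_*r_*^t\approx\bigl(x_\mu^\top(b_*^{t+1})^\mu\bigr)_\mu,
\]
with errors of norm $o_P(\sqrt p)$. Also $r_*^0=\hat r^0$. Comparing with \eqref{eq:amp} and using $\|X\|=O_P(1)$, we obtain $\|\hat b^t-b_*^t\|=o_P(\sqrt p)$ by induction.

Finally, outside $K$, the recursions \eqref{eq:amp} with and without $K$ differ only by the inputs $x_j\hat b_j^t$ and $x_\mu\hat r_\mu^t$ for $j,\mu\in K$. These have norm $O_P(1)$, since $\hat b_j^t$ is bounded and the coordinates of $\hat r^t$ are exchangeable with $\|\hat r^t\|=O_P(\sqrt p)$. The Lipschitz property gives the last assertion.
\end{proof}

\begin{lemma}[The kernel]\label{lem:kernel}
\begin{itemize}
\item[(i)] The functions $M_{\theta\theta'}$ and $\Lambda_{\theta\theta'}$ are power series, absolutely convergent for $|c|\le1$, whose coefficients are positive semidefinite kernels in $(\theta,\theta')$. We have $\Lambda_{\theta\theta}(1)=d(\theta)/\delta$, and $M_{\theta\theta}(1)\le1$ with equality exactly when $a=1$.
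\item[(ii)] For $\theta,\theta'\in\Theta$, the equation $c=\Gamma_{\theta\theta'}(c)$ has one solution in $[-1,1]$. The kernel $H$ is positive semidefinite and real analytic on $\Theta\times\Theta$.
\item[(iii)] For $\theta_*=(1,s_*)$, the function $\Gamma=\Gamma_{\theta_*\theta_*}$ satisfies $\Gamma(1)=1$ and $\Gamma(c)>c$ for $-1\le c<1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Expand $\mathsf A_\theta$ and $\mathsf B_\theta$ in Hermite polynomials of $Z$ and $W$. Their squared norms are $(a^2q(s)-Q^2/\rho)/\varsigma^2$ and $s/(\delta J(v))$.

(ii) By (i) and the Cauchy--Schwarz inequality, $M_{\theta\theta'}$ and $\Lambda_{\theta\theta'}$ map the closed complex unit disk into smaller concentric disks. By Rouch\'e's theorem, $c-\Gamma_{\theta\theta'}(c)$ has exactly one zero in the unit disk. This zero is simple, and it is real by symmetry. By the Schwarz lemma, the iterates of $\Gamma_{\theta\theta'}$ started at $0$ converge to it. Each iterate is a positive semidefinite kernel by the Schur product theorem. So is the limit, and a Hermite expansion of \eqref{eq:H} gives the same property for $H$.

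For analyticity, $f_s(h)$ extends holomorphically in $s$ to a strip, with a bound uniform in real $h$. Indeed, $\pi$ has bounded support, so the phases in its denominator are uniformly small. In case (L), $g_v$ is explicit and analytic in $v$. In case (B), the ratio $\varphi_0(y\mid\omega+t)/\varphi_0(y\mid\omega)$ lies between $e^{-C|t|}$ and $e^{C|t|}$. Hence $\varphi_v/\varphi_0$ and $\partial_\omega\varphi_v/\varphi_0$ are holomorphic for $\operatorname{Re}v>0$, with local bounds uniform in $(y,\omega)$. The first is bounded below for real $v$. By Cauchy's estimate, $g_v$ has a uniformly bounded holomorphic extension near each $v>0$.

The expectations defining $q$, $J$, $M$, $\Lambda$ and \eqref{eq:H} are integrals of these functions against Gaussian densities. For types in $\Theta$ and $|c|<1$, these densities are nondegenerate and depend analytically on the parameters. Thus the expectations are jointly real analytic. The implicit function theorem at the simple zero shows that $H$ is real analytic.

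(iii) By (i), $\Gamma(c)=\sum_l\gamma_lc^l$ with $\gamma_l\ge0$ and $\sum_l\gamma_l=1$. Lemma \ref{lem:scalar} and $s_*=\delta J(R_*)$ give
\[
\sum_ll\gamma_l=\E(\partial_Z\mathsf A_{\theta_*})^2\,\E(\partial_W\mathsf B_{\theta_*})^2=-\delta q'(s_*)J'(R_*)=\Psi'(s_*)\le1 .
\]
The inequality holds because $\Psi(s)>s$ immediately to the left of $s_*$. Moreover, $\gamma_0\ge\Lambda_{\theta_*\theta_*}(0)>0$, since $\mathsf B_{\theta_*}$ is correlated with $g_0(y,z)$, which does not involve $W$.

For $-1\le c<1$ and $l\ge2$, we have $1-c^l<l(1-c)$. Hence $1-\Gamma(c)<1-c$ if $\gamma_l>0$ for some $l\ge2$. Otherwise, the same inequality follows from $\gamma_1=1-\gamma_0<1$.
\end{proof}

\end{document}
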